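# The Orientation Coverage Problem: Lower Bounds for Monopolist Games with Shared Stimuli

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many neurons in the primary visual cortex respond best to bars of one orientation, and different neurons prefer different orientations [HW62]. A model of development thus has two things to explain: each neuron becomes selective, and the neurons together cover all orientations. Von der Malsburg [Mal73] obtained both by simulating a network with a competitive Hebb rule and lateral connections. Watanabe and Yamazaki [WY98] isolated the first question. They reduced one neuron to a "monopolist game" among $n$ orientations, and proved that their version of von der Malsburg's rule, in which the winner gains a constant amount, selects one orientation with probability 1.

In this paper we ask how far this explanation extends to a set of neurons. We take $M$ neurons without lateral connections, give them different initial weights, and show them the same random stimuli. If the initial weights are independent and identically distributed, then each neuron selects a uniformly distributed orientation. One might therefore hope that about $n\ln n$ neurons cover all orientations. We show that exponentially many are needed, and that sometimes no number is enough.

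1. Suppose that the gain and all initial weights are at most $h$, and that the average initial weight in each neuron is at least $h/\kappa$. Then the expected number of orientations selected by $M\ge2$ neurons is $O(\kappa\ln M)$, whatever $n$ is (Theorem 4.5).
2. This order is optimal in both $\kappa$ and $M$. For independent uniform initial weights in $[0,h]$ and gain at most $h$, the expected number is $\Theta(\ln M)$ once $n$ exceeds a constant times $(\ln M)^3$ (Theorem 4.6).
3. Fix the gain and an interval $[a,b]$ with $a>0$. Even if there is a neuron for every initial vector in $[a,b]^n$, the expected number of selected orientations is at most $n^{1-\gamma}$, for some $\gamma>0$ and all large $n$ (Theorem 4.10).

We also give a simple example showing that the obstacle comes from the rule. Another competitive rule in the framework of [WY98] covers all orientations with about $n\ln n$ neurons, provided that its growth rate is small enough (Theorem 4.11).

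Work on the monopolist game after [WY98] has treated the probability of monopoly and the duration of a single game [DWY98, ATVW01, Bac07]. We know of no earlier nontrivial bound on the number of different monopolists in games with shared stimuli. The closest phenomena come from other models. Uncoupled linear Hebbian neurons all learn the same principal component [Oja82], and lateral inhibition is a standard way to make neurons differ [Fol90]. There, however, the input distribution has a preferred direction, whereas ours is symmetric. Common noise is also known to synchronize uncoupled oscillators [TT04]. Finally, correlated sampling procedures such as that of [KT02] use shared randomness to make different distributions produce the same sample. Our first result says that the monopolist game has a property of this kind, although it was not designed for it.

## 2 Computational Model for a Set of Neurons

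We first describe the network that our games represent.

**Neural Network Structure**

There are $M$ output cells and one common input layer. Following [WY98], we describe an output cell by $n$ weights, one for each orientation. The output cells do not interact. Thus we keep the shared input of von der Malsburg's network, but not its lateral connections. As in the monopolist game, we also ignore the firing threshold and the overlap between bars.

**Stimuli and Initial Weights**

At each step one of the $n$ orientations is chosen uniformly and independently, and it is presented to all output cells. The cells differ only in their initial weights. In von der Malsburg's model as described in [WY98], these are random numbers between $0$ and a constant. We consider the uniform case of this choice, as well as arbitrary initial weights in a given range.

**Updating Rule**

Each cell strengthens the weight of the presented orientation, and then lowers its weights to restore their sum. A weight that reaches $0$ stays there.

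## 3 Our Mathematical Model: Parallel Monopolist Games

Orientations are called *players*, and weights are called *wealth*. A player with positive wealth is a *survivor*, and the others are *bankrupt*.

**Parallel Monopolist Games**

*Rule:* The same $n\ge2$ players take part in $M$ games. Each game has its own nonzero initial vector $x\in[0,\infty)^n$ and its own accounts. At each step a uniformly random player is declared the winner in all games.

*Goal:* The last survivor of the game started from $x$ is its *monopolist* $Y(x)$. We want the number $N$ of different monopolists to be large.

Consider one game, with current wealth $w_1,\dots,w_n$ and $n'$ survivors. If the winner $j$ is bankrupt, nothing changes. Otherwise he receives a gain $f_{\rm inc}=f_{\rm inc}(w_j)$, and every survivor $i$ is updated by

$$w_i\leftarrow (w_i+e_{ij}f_{\rm inc}-d)_+ . \tag{1}$$

Here $e_{ij}$ is $1$ if $i=j$ and $0$ otherwise, $u_+=\max(u,0)$, and $d$ is the unique number that keeps the total wealth unchanged. If every survivor can pay $f_{\rm inc}/n'$, then $d=f_{\rm inc}/n'$, as in [WY98]. That paper keeps the total constant but does not specify what happens when somebody cannot pay. In (1), he pays what he has and the others share the shortfall. In all cases,

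$$f_{\rm inc}/n'\le d\le f_{\rm inc}. \tag{2}$$

**von der Malsburg's Rule**

As in [WY98], this name refers to the rule with $f_{\rm inc}(w)=c_{\rm inc}$, a positive constant.

**Proportional Gain Rule**

For comparison we consider $f_{\rm inc}(w)=\eta w$, where $\eta>0$. The payment is still shared as in (1).

Under both rules $Y(x)$ exists with probability 1; for the first rule this is [WY98, Theorem 4.2]. Indeed, let the richest player win repeatedly. By (2) he never loses money, and each step either bankrupts somebody or gives him at least $f_{\rm inc}/2$ in net. Hence from every state with a given total, some run of bounded length ends the game. We continue to apply (1) after the end, which changes nobody's wealth.

## 4 Analysis of Updating Rules

Until the last part of this section we use von der Malsburg's rule, and we choose the unit of money so that $c_{\rm inc}=1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

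We let the steps occur at the times of a Poisson process of rate $n$. This does not affect any monopolist, and it makes the numbers of wins $S_1(t),\dots,S_n(t)$ independent Poisson processes of rate 1. We call these processes the *stimuli*. Put $B_i(t)=S_i(t)-t$, and write $S,B$ for a generic copy.

For one game, let $L(t)$ be the sum of the numbers $d$ used up to time $t$, and put $\lambda(t)=L(t)-t$. Then

$$i\text{ survives at time }t\iff x_i+B_i(s)>\lambda(s)\ \text{ for all }s\le t, \tag{3}$$

and in that case $w_i(t)=x_i+B_i(t)-\lambda(t)$. Thus each player is a random walk, and $\lambda$ is a moving absorbing wall. The walks $B_i$ are common to all games, but each game has its own wall. Our task is to show that none of these walls sinks far.

We use the following known facts.

**Proposition 4.1.**

(a) (Harris inequality; see [LP17, Theorem 20.4].) Two square integrable functions of a Poisson process have nonnegative covariance if neither can decrease when a point is added.

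(b) (See [BHJ92, Proposition A.2.7].) For all $t>0$ and all integers $l$, we have $\Pr\{S(t)=l\}\le(2t)^{-1/2}$.

(c) (Vapnik–Chervonenkis inequality; see [DGL96, Theorem 12.5].) Suppose that a class of sets cuts out at most $s$ subsets from any $n$ points. For $n$ independent samples from a distribution, the probability that the frequency of some set in the class differs from its probability by more than $\varepsilon$ is at most $8s\,e^{-n\varepsilon^2/32}$.

We also use the maximal inequality $\Pr\{\sup_t Z(t)\ge u\}\le Z(0)/u$ for a nonnegative supermartingale $Z$. To check that a process is a supermartingale, we show that its drift is nonpositive. The drift is the time derivative plus the sum of the jumps caused by the possible winners.

### von der Malsburg's Rule: Finitely Many Neurons

We first show that many players survive for a long time.

**Proposition 4.2.** Suppose that $\sum_i x_i\ge W$ and $r\ge\max(1,x_1,\dots,x_n)$. Then

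$$\Pr\{n'(r^2)\le W/(18r)\}\le e^{-W/(24r)}.$$

**Proof.** We may assume that the total is exactly $W$. Put $R=3r$. Let $\varphi$ vanish on $(-\infty,2R]$, and let $\varphi'$ increase linearly from $0$ to $1$ on $[2R,3R]$ and equal $1$ afterwards. Put $F=\sum_i\varphi(w_i)$, so that $F(0)=0$.

Call player $i$ *rich* if $w_i>R$. There are at most $W/R$ rich players, and any other player contributes $0$ to $F$ both before and after the next step. Let $g_i=\varphi'(w_i)\in[0,1]$, and let $\bar g$ be the average of $g_i$ over the survivors. The function $\varphi$ is nondecreasing and $\varphi'$ is $(1/R)$-Lipschitz. So by (2), a win of the survivor $j$ increases $F$ by at most

$$D_j=g_j-\bar g+q_j,\qquad q_j=\frac1{2R}\sum_{i\text{ rich}}\Big(e_{ij}-\frac1{n'}\Big)^2 .$$

The sum of $(e_{ij}-1/n')^2$ over the survivors, in either index, is at most 1. Hence $q_j\le1/(2R)$ and $\sum_jq_j\le W/(2R^2)$. Also $\sum_j(g_j-\bar g)^2\le\sum_jg_j^2\le W/R$. It follows that

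$$D_j\le\frac32,\qquad \sum_jD_j\le\frac W{2R^2},\qquad \sum_jD_j^2\le\frac{5W}{2R}.$$

Since $e^u-1\le u+u^2$ for $u\le1$, we get $\sum_j(e^{D_j/(2R)}-1)\le W/R^3$. Therefore $\exp\big(F(t)/(2R)-tW/R^3\big)$ is a supermartingale.

Now $\varphi(w)\ge w-3R$ gives $F\ge W-3Rn'$. If $n'(r^2)\le W/(6R)$, then $F(r^2)\ge W/2$, and the exponent of the supermartingale at time $r^2$ is at least $W/(4R)-W/(9R)\ge W/(24r)$. The maximal inequality finishes the proof. □

While there are many survivors, the wall is unlikely to sink far.

**Proposition 4.3.** Under the same assumptions, for every $y>0$,

$$\Pr\{\lambda(t)\le-y\text{ for some }t\le r^2\}\le e^{-W/(24r)}+e^{-y^2W/(36r^3)}.$$

**Proof.** For $\theta>0$, put

$$Z(t)=\exp\Big(-\theta\lambda(t)-\frac{\theta^2}2\int_0^t\frac{ds}{n'(s)}\Big).$$

By (2), the drift of $Z$ divided by $Z$ is at most $\theta-\theta^2/(2n')+n'(e^{-\theta/n'}-1)\le0$. Outside the event in Proposition 4.2, the integral is at most $V=18r^3/W$ for $t\le r^2$. With $\theta=y/V$, the inequality $\lambda(t)\le-y$ then gives $Z(t)\ge e^{y^2/(2V)}$. The maximal inequality gives the claim. □

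Next we estimate the chance that one walk stays above a slowly sinking wall. The method, which compares this chance with the mean height of the surviving paths, follows Denisov, Sakhanenko and Wachtel [DSW18].

**Proposition 4.4.** Let $r_j=2^{-j}r_0$ for $0\le j\le J$, where $r_J\ge1$, and let $0<z_J\le\dots\le z_0$. Define $z(t)=z_J$ on $[0,r_J^2]$, and $z(t)=z_j$ on $(r_{j+1}^2,r_j^2]$ for $j<J$. Then

$$\Pr\{z(t)+B(t)>0\text{ for all }t\le r_0^2\}\le\frac{4z_J}{r_0}\exp\Big(8\sum_{j<J}\frac{z_j}{r_j}\Big).$$

**Proof.** Let $E_j$ be the event that $z(t)+B(t)>0$ up to time $r_j^2$. Put $p_j=\Pr\{E_j\}$ and $m_j=\mathrm E[z_j+B(r_j^2);E_j]$. Since $B$ has no downward jumps, it meets the wall without overshoot. Optional stopping therefore gives

$$m_J=z_J,\qquad m_j=m_{j+1}+(z_j-z_{j+1})p_{j+1}.$$

For $t\ge1$ we have $\mathrm EB(t)^2=t$ and $\mathrm EB(t)^4=3t^2+t\le4t^2$. By Hölder's inequality, $\mathrm EB(t)_+=\frac12\mathrm E|B(t)|\ge\sqrt t/4$. The Harris inequality now gives

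$$m_j\ge\mathrm E[B(r_j^2)_+;E_j]\ge p_jr_j/4 .$$

Hence $m_j\le m_{j+1}(1+8z_j/r_j)$ for $j<J$, and $p_0\le4m_0/r_0$. □

We can now show that the stimuli determine a short list of candidates, which serves all games at once.

**Theorem 4.5.** Let $h\ge1$ and $\kappa\ge1$, and let $X$ be the set of vectors in $[0,h]^n$ with total at least $nh/\kappa$.

(a) For every $k\ge1$ there is a set $\Lambda$ of players, determined by the stimuli and by $h,\kappa,k$, such that

$$\mathrm E|\Lambda|\le C\kappa k,\qquad\text{and}\qquad\Pr\{Y(x)\notin\Lambda\}\le e^{-k}\ \text{ for every }x\in X.$$

(b) For any $M$ initial vectors in $X$, chosen independently of the stimuli,

$$\mathrm EN\le C\kappa(1+\ln M).$$

In particular, $\mathrm EN\ge n/2$ requires $M\ge e^{cn/\kappa-1}$.

**Proof.** Put $W=nh/\kappa$ and $r_0=W/(24(k+2))$, so that $h/r_0\le72\kappa k/n$. If $r_0<h$, we take all players for $\Lambda$. Otherwise put $r_j=2^{-j}r_0$, choose $J$ with $h\le r_J<2h$, and put

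$$y_j=2^{1-j/4}r_j,\qquad z_j=h+y_j .$$

With $z(t)$ as in Proposition 4.4, define

$$\Lambda=\{i:\ z(t)+B_i(t)>0\text{ for all }t\le r_0^2\}.$$

We have $z_J\le5h$ and $\sum_{j<J}z_j/r_j\le1+2/(1-2^{-1/4})$. Proposition 4.4 gives $\mathrm E|\Lambda|\le Cnh/r_0\le C\kappa k$.

Fix $x\in X$, and apply Proposition 4.3 with $r=r_j$ and $y=y_j$. Since $W/r_j=24(k+2)2^j$, both $W/(24r_j)$ and $y_j^2W/(36r_j^3)$ are at least

$$(k+2)2^{j/2}\ge k+2+j.$$

Hence, except with probability at most $2\sum_{j\ge0}e^{-k-2-j}\le e^{-k}$, we have $\lambda(t)>-y_j$ for all $j\le J$ and all $t\le r_j^2$. The monopolist survives forever, so on this event (3) puts him in $\Lambda$. This proves (a).

For (b), take $k=1+\ln M$. Then $\mathrm EN\le\mathrm E|\Lambda|+Me^{-k}\le C\kappa k+1$. □

For example, with $k=5$, on average more than 99 percent of the neurons select from one list of expected length $O(\kappa)$, however large $n$ and $M$ are. The constants do not depend on $h$, so making the gain small relative to the initial weights does not help.

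The next theorem shows that the bound is optimal.

**Theorem 4.6.** Let $M\ge2$ initial vectors be chosen independently of each other and of the stimuli, and let $h\ge1$.

(a) Let $\kappa\ge2$ be an integer dividing $n$. Suppose that each vector equals $h$ on a uniformly random set of $n/\kappa$ players and $0$ elsewhere. If $M\ge\kappa^2$, then $\mathrm EN\ge c\min(n,\kappa\ln M)$.

(b) Suppose that all initial weights are independent and uniform in $[0,h]$. Then $\mathrm EN\le C\ln M$. If $n\ge C(\ln M)^3$, then also $\mathrm EN\ge c\ln M$.

**Proof.** In case (b) we take $\kappa=4$. By Hoeffding's inequality, an initial vector lies outside $X$ with probability at most $e^{-n/8}$. Thus $\mathrm EN\le C(1+\ln M)+Me^{-n/8}$. This gives the upper bound when $\ln M\le n/8$, and otherwise $N\le n$ gives it.

For the lower bounds, put $k=\ln M$. We may assume that $k$ exceeds a large constant, since otherwise $\kappa$ is bounded and $N\ge1$ suffices. Let $\Lambda$ be the list constructed in Theorem 4.5. Write $\Pr^*$ for probability over one random initial vector $x$, with the stimuli fixed, and put

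$$D=\{i\in\Lambda:\ {\Pr}^*\{Y(x)=i\}\ge1/M\}.$$

Given the stimuli, each member of $D$ is a monopolist in some game with probability at least $1-1/e$. So $\mathrm EN\ge(1-1/e)\mathrm E|D|$. Also,

$${\Pr}^*\{Y(x)\in\Lambda\setminus D\}\le|\Lambda|/M. \tag{4}$$

We show that if $D$ were small, all its members would be bankrupt too often.

*Case (a).* By (4), the expectation of $\Pr^*\{Y(x)\notin D\}$ is at most $(1+C\kappa k)/M\le Cke^{-k/2}$. Hence $\Pr^*\{Y(x)\notin D\}\le e^{-k/4}$ with probability at least $1/2$. On the other hand, if $|D|\le n/4$, then $x$ vanishes on $D$ with probability

$$\prod_{l=0}^{|D|-1}\Big(1-\frac{n/\kappa}{n-l}\Big)\ge\Big(1-\frac4{3\kappa}\Big)^{|D|}\ge e^{-3|D|/\kappa}.$$

So $|D|\ge\min(n/4,\kappa k/12)$ with probability at least $1/2$.

*Case (b).* Since $n\ge Ck^3$, we have $r_0\ge h$ in the construction of $\Lambda$. Define the early depth of player $i$ by

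$$\Delta_i=\min\Big(1,\ \sup_{t\le r_J^2}\frac{-B_i(t)}h\Big).$$

Applying Proposition 4.4 with $z_J$ replaced by $\delta h$, we get

$$\mathrm E\,|\{i\in\Lambda:\Delta_i<\delta\}|\le C\delta k\qquad(0<\delta\le1). \tag{5}$$

Put $Z=\sum_{i\in\Lambda}\ln^2(2/\Delta_i)$. By (5),

$$\mathrm EZ\le(\ln2)^2\,\mathrm E|\Lambda|+\int_0^1C\delta k\,\frac{2\ln(2/\delta)}\delta\,d\delta\le Ck .$$

Let $\tau=34\sqrt{k/n}$, and let $H$ be the event that $Y(x)\in\Lambda$ and $\lambda(t)>-\tau h$ for all $t\le r_J^2$. We apply Theorem 4.5(a), and Proposition 4.3 with $W=nh/4$ and $r=r_J<2h$. They show that $H$ fails with probability at most

$$e^{-n/8}+e^{-k}+e^{-n/192}+e^{-k}\le4/M .$$

By Markov's inequality, each of the following statements fails with probability at most $1/6$:

- $\Pr^*\{H\text{ fails}\}\le24/M$.
- $Z\le Ck$, and consequently $|\Lambda|\le Ck$.
- $\Delta_i\ge2\tau$ for all $i\in\Lambda$.

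For the last one we use (5), since $\tau k$ is small when $n\ge Ck^3$.

Fix stimuli for which all three hold, and consider the event that $x_i<h\Delta_i/2$ for every $i\in D$. By the Cauchy–Schwarz inequality, its probability is

$$\prod_{i\in D}\frac{\Delta_i}2\ge e^{-\sqrt{|D|Z}}.$$

If this event and $H$ both occur, then $x_i<(\Delta_i-\tau)h$ for all $i\in D$, and (3) shows that all members of $D$ become bankrupt. Thus $Y(x)\in\Lambda\setminus D$. By (4),

$$e^{-\sqrt{|D|Z}}\le(24+Ck)/M\le e^{-k/2}.$$

Therefore $|D|\ge k^2/(4Z)\ge ck$ with probability at least $1/2$. □

### von der Malsburg's Rule: Arbitrarily Many Neurons

Now we run a game from every $x\in[a,b]^n$, where $0<a<b$. Equivalently, the initial vector may be chosen after all stimuli are known. A union bound over games is no longer possible, so we study all possible walls together.

Let $\rho=(b+1)/a$. With $\rho$ fixed, we increase $b$ by less than 1 so that $b-a$ is a positive integer. Then $1\le b\le\rho a$.

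Let $\ell$ be a deterministic, nondecreasing, right-continuous step function with $\ell(0)=0$ and finitely many jumps. For $z\in\{a,b\}$, define

$$E_z(t)=\{z+S(s)>\ell(s)\text{ for all }s\le t\},\qquad m_z(t)=\mathrm E[z+S(t)-\ell(t);E_z(t)].$$

Thus $m_z(t)$ is the mean wealth of a player who starts with $z$ and pays according to $\ell$. We first show that starting with $b$ instead of $a$ is only a bounded advantage.

**Proposition 4.7.** If $\ell(s)\le a/2+(1+1/a)s$ for all $s\le t$, then $m_b(t)\le Km_a(t)$, where $K=4\rho e^{3\rho}$.

**Proof.** For $y\in a+\mathbb Z$, put $q_z(y)=\Pr\{E_z(t),\ z+S(t)=y\}$. For $y<y'$ we have

$$q_a(y')q_b(y)\le q_a(y)q_b(y'). \tag{6}$$

This follows from the switching argument of [KM59]. Two independent paths, going from $a$ to $y'$ and from $b$ to $y$, must meet. Exchanging them after their first meeting preserves probability and keeps both above $\ell$.

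Put $\theta=e^{3/a}$ and $u(y)=(y-\ell(t))_+$. By (6),

$$\sum_{y,y'}u(y)u(y')\,(\theta^{y'}-\theta^y)\big(q_a(y)q_b(y')-q_a(y')q_b(y)\big)\ge0. \tag{7}$$

Let a tilde indicate that $S$ has rate $\theta$ instead of 1. The density of this law on $[0,t]$ is $\theta^{S(t)}e^{-(\theta-1)t}$, so

$$\sum_y\theta^yu(y)q_z(y)=\theta^ze^{(\theta-1)t}\,\tilde m_z(t).$$

Expanding (7), we obtain

$$m_b(t)\,\tilde m_a(t)\le\theta^{b-a}\,m_a(t)\,\tilde m_b(t). \tag{8}$$

At rate $\theta$, the process $\exp\big(\frac2a((1+\frac1a)s-S(s))\big)$ is a supermartingale, because

$$\theta(1-e^{-2/a})\ge\tfrac2a\,e^{1/a}\ge\tfrac2a\big(1+\tfrac1a\big).$$

If $E_a(t)$ fails, this process reaches $e$. Hence $E_a(t)$ has probability at least $1/2$ at rate $\theta$.

Let $v=\tilde{\mathrm E}(a+S(t)-\ell(t))_+$. Then $v\ge a+\theta t-\ell(t)\ge a/2$. The Harris inequality gives $\tilde m_a(t)\ge v/2$, while $\tilde m_b(t)\le v+b-a\le2\rho v$. Substituting these bounds in (8) proves the claim. □

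Next we show that if the mean wealth stays between two positive constants, then the wall sinks by at most order $\sqrt t$.

**Proposition 4.8.** If $a/(2K)\le m_a(s)\le2b$ for all $s\le t$, then

$$\ell(t)\ge t-2b-A\sqrt t,\qquad\text{where }A=288\rho^2K^2 .$$

**Proof.** Put $p(s)=\Pr\{E_a(s)\}$. We first bound $p$ from above. By Markov's inequality, the player survives at time $s>0$ with wealth above $\sqrt s/2$ with probability at most $4b/\sqrt s$. By Proposition 4.1(b), applied to $S(s)-S(s/2)$, he survives with wealth at most $\sqrt s/2$ with probability at most $p(s/2)(\sqrt s/2+1)/\sqrt s$. Thus $f(s)=\sqrt s\,p(s)$ satisfies

$$f(s)\le5b+f(s/2)/\sqrt2 .$$

Taking the supremum over $s\le t$ gives $f\le18b$, and so

$$\int_0^tp(s)\,ds\le36b\sqrt t. \tag{9}$$

To bound $p$ from below, consider

$$\Psi(s)=p(s)\,\mathrm{Var}\big(S(s)\mid E_a(s)\big).$$

Between the jumps of $\ell$ the event $E_a(s)$ does not change, so $\Psi'(s)=p(s)$. At a jump time $s$, suppose that $p$ drops from $p_-$ to $p_+$. The quantity $a+S(s)-\ell(s)$ has mean $m_a(s)/p_+$ on the paths that remain, and it is nonpositive on the paths that are removed. By the law of total variance,

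$$\Psi(s-)-\Psi(s)\ge\frac{p_+(p_--p_+)}{p_-}\Big(\frac{m_a(s)}{p_+}\Big)^2=m_a(s)^2\Big(\frac1{p_+}-\frac1{p_-}\Big).$$

We sum over the jumps, using $\Psi(0)=0$, $\Psi(t)\ge0$ and (9). This gives

$$\Big(\frac a{2K}\Big)^2\Big(\frac1{p(t)}-1\Big)\le36b\sqrt t .$$

Finally, the Harris inequality gives $m_a(t)\ge p(t)(a+t-\ell(t))$. Hence $t-\ell(t)\le2b/p(t)\le2b+A\sqrt t$. □

The wall of an actual game depends on the stimuli. To apply these propositions to it, we need a law of large numbers that holds for all walls simultaneously. Put $T=n^{1/10}$. Let $\mathcal G$ be the class of all sets of paths of the form $\{S:S(s)\ge f(s)\text{ for all }s\le T\}$, where $f$ is any integer-valued function.

**Proposition 4.9.** If $n$ is large enough in terms of $a$ and $b$, then with probability at least $1-1/n$,

$$\Big|\frac1n\sum_{i:\,S_i\in G}(z+S_i(t))_+-\mathrm E\big[(z+S(t))_+;S\in G\big]\Big|\le\frac a4 \tag{10}$$

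for all $G\in\mathcal G$, all $t\le T$ and all real $z\le b$.

**Proof.** Put $Q=\lceil2T\rceil$, and let $\sigma_l$ be the time of the $l$th jump of a path. Each set $G\cap\{S(T)<Q\}$ has the form

$$\{S(T)<Q,\ \sigma_1\le s_1,\dots,\sigma_Q\le s_Q\},$$

where $s_l=\inf\{s\le T:f(s)\ge l\}\in[0,\infty]$. Such sets cut out at most $(n+1)^Q$ subsets from $n$ paths. By Proposition 4.1(c), all their frequencies are within $n^{-1/3}$ of their probabilities, except with probability $8(n+1)^Qe^{-n^{1/3}/32}$. By the Chernoff bound, $S_i(T)<Q$ for all $i$, except with probability $ne^{-T/3}$. For large $n$ these two probabilities sum to at most $1/n$.

When $S(T)<Q$, we have

$$(z+S(t))_+=\int_0^{b+Q}\mathbf 1\{z+S(t)>y\}\,dy,$$

and $G\cap\{z+S(t)>y\}$ is again in $\mathcal G$. So the left side of (10) is at most

$$(b+Q)n^{-1/3}+\mathrm E[b+S(T);S(T)\ge Q],$$

which tends to $0$. □

**Theorem 4.10.** Let $0<a<b$, and let $N_*$ be the number of players who become the monopolist for at least one $x\in[a,b]^n$. There is $\gamma>0$, depending only on $(b+1)/a$, such that

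$$\mathrm EN_*\le n^{1-\gamma}$$

for all $n$ that are large enough in terms of $a$ and $b$.

**Proof.** Increasing $b$ as above can only increase $N_*$. Fix stimuli that satisfy (10), and take any $x\in[a,b]^n$. Let $\ell$ be the function $L$ of this game on $[0,T]$, now regarded as a fixed function.

The average wealth in the game is constant and lies in $[a,b]$. For fixed $\ell$, a player's wealth is a nondecreasing function of his initial wealth. Hence (10) gives

$$m_a(t)\le2b,\qquad m_b(t)\ge a/2\qquad(t\le T). \tag{11}$$

Suppose that $\ell(t)=t+a/2+y$ with $y>0$. Then $w_i(t)\le x_i-a/2+(B_i(t)-y)_+$ for every $i$. We average over $i$, and use (10) and the inequality $(B-y)_+\le B^2/(4y)$. This gives

$$\frac a2\le\frac t{4y}+\frac a4,$$

so $y\le t/a$. Thus the hypothesis of Proposition 4.7 holds on $[0,T]$. Together with (11), it gives $a/(2K)\le m_a(t)\le2b$ there. By Proposition 4.8 and (3), the monopolist $i$ of this game satisfies $B_i(t)>-3b-A\sqrt t$ for all $t\le T$. In particular,

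$$B_i(t)>-(A+3)\sqrt t\qquad(b^2\le t\le T). \tag{12}$$

Condition (12) does not involve $x$, so it remains to bound its probability. Polynomial decay for square root walls is classical [Bre67], and we include a short argument.

Put $t_j=4^jt_0$ and $U_j=B(t_j)/\sqrt{t_j}$. Then $U_j=U_{j-1}/2+\zeta_j$, where $\zeta_j$ is independent of the past and has mean $0$ and variance $3/4$. By the central limit theorem, there are $\varepsilon\in(0,1/4]$, depending only on $A$, and $t_0\ge b^2$, depending only on $A$ and $b$, such that $\Pr\{\zeta_j\le-A-4\}\ge4\varepsilon$ for all $j\ge1$. We claim that

$$\mathrm E\big[(1+\varepsilon U_j^2)\,\mathbf 1\{U_j>-A-3\}\ \big|\ U_{j-1}=u\big]\le(1-\varepsilon)(1+\varepsilon u^2).$$

Without the indicator, the left side equals $1+\varepsilon(u^2+3)/4$. If $|u|\ge2$, this is at most $1+\varepsilon u^2/2\le(1-\varepsilon)(1+\varepsilon u^2)$. If $|u|<2$, it is at most $1+2\varepsilon$, and the indicator removes at least $4\varepsilon$. This proves the claim.

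Iterating it $\lfloor\log_4(T/t_0)\rfloor$ times shows that (12) has probability $O(n^{-\varepsilon/14})$, with a constant depending on $a$ and $b$. Stimuli that violate (10) contribute at most 1 to $\mathrm EN_*$. Hence $\mathrm EN_*\le1+O(n^{1-\varepsilon/14})$, and we can take $\gamma=\varepsilon/20$. □

The assumption $a>0$ is necessary, even when the total wealth is fixed. For even $n$, consider the vectors that equal $b$ on half of the players and $0$ on the rest. Every half contains a monopolist, so these vectors give more than $n/2$ different monopolists.

### Proportional Gain Rule

Finally we show that the lower bounds do not hold for all competitive rules. It is known that a subtractive constraint amplifies differences between weights in the averaged dynamics of a linear Hebb rule [MM94]. The following is a version of this effect for the game.

**Theorem 4.11.** Use the proportional gain rule, and let all initial weights be independent and uniform in $[0,h]$. For fixed $n$, $M$ and $h$, with probability tending to 1 as $\eta\to0$, the initially richest player becomes the monopolist in every game. Consequently,

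$$\lim_{\eta\to0}\mathrm EN=n\big(1-(1-1/n)^M\big).$$

**Proof.** Fix an initial vector with total $W$, in which player 1 leads every other player by at least $g>0$. For $j\ne1$, let $G_j$ start at $x_1-x_j$, increase by $\eta w_1$ when player 1 wins, and decrease by $\eta w_j$ when player $j$ wins. We freeze $G_j$ after the step in which $j$ becomes bankrupt, and we stop all these processes when one of them is at most $g/2$.

Before they are stopped, player 1 has the largest wealth prior to each payment, so he survives. Moreover, $G_j=w_1-w_j$ for every survivor $j$. Put $\theta=g/(4\eta W^2)$, so that $\theta\eta W\le1$. While $G_j$ is running, the drift of $e^{-\theta G_j}$ divided by its value is

$$e^{-\theta\eta w_1}+e^{\theta\eta w_j}-2\le-\theta\eta g/2+2\theta^2\eta^2W^2=0 .$$

By the maximal inequality, player 1 fails to be the monopolist with probability at most $n\exp(-g^2/(8\eta W^2))$.

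Almost surely each random initial vector has a unique richest player, so dominated convergence gives the first assertion. These $M$ players are independent and uniformly distributed, which gives the second. □

## Conclusion

We studied whether the monopolist game explains the selectivity of a set of uncoupled neurons that see the same stimuli. Under the constant gain rule every neuron becomes selective, but the choices are highly concentrated. When the initial weights and the gain are within a constant factor of the average weight, covering half of the orientations takes exponentially many neurons. When the gain is fixed and the initial weights lie in a fixed positive interval, even infinitely many neurons cover a vanishing fraction as $n$ grows. Slow proportional gain avoids this difficulty. Thus two rules that both make a single neuron selective with probability 1 can behave very differently in a population.

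Our constants are large, so the bounds describe growth in $n$ and $M$ and give no information about the nine orientations of von der Malsburg's experiment. The true order of $N_*$ remains open, and so does the amount of lateral interaction that the constant gain rule needs to cover all orientations with polynomially many neurons.
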